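# A Short Convergence Proof for the Improved ADMM for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved alternating direction method of multipliers (IADMM) of Yan, Zhang and Li solves the nuclear norm model of matrix completion using a convex combination step. Its convergence theorem assumes that the combination parameter satisfies $1<\psi\le(1+\sqrt5)/2$ and that the stepsizes satisfy $\beta\tau<\psi$. We give a simpler proof. After a shift of indices, IADMM is a Bregman proximal point iteration whose kernel is the nuclear norm plus a quadratic form, so the descent inequality follows from one use of the three-point identity. The argument proves convergence to a saddle point whenever $1<\psi<2$, $\beta\tau\le\psi$ and the proximal weight is positive semidefinite.

**Keywords:** matrix completion, alternating direction method of multipliers, convex combination, Bregman distance

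## 1. Introduction

In matrix completion, the entries of a matrix $M\in R^{m\times n}$ are observed on an index set $\Omega$, and one looks for a matrix of low rank in the affine set

$$\mathbb U=\{U\in R^{m\times n}: U_{ij}=M_{ij}\ \text{for all }(i,j)\in\Omega\}.$$

Candès and Recht [1] studied the convex model in which the nuclear norm is minimized over $\mathbb U$. Chen, He and Yuan [5] applied the alternating direction method of multipliers (ADMM) to its split form

$$\min\ \|X\|_*\quad\text{s.t.}\quad X-W=0,\quad X\in R^{m\times n},\ W\in\mathbb U. \tag{1}$$

Malitsky [12] introduced a convex combination step for variational inequalities, with a parameter bounded by the golden ratio $\phi=(1+\sqrt5)/2$. Chang and Yang [3] used this step in a primal-dual algorithm, and Chen, Gu and Yang [7] used it in a proximal ADMM. Later, Yan, Zhang and Li [18] proposed a scheme of the latter form for (1), called IADMM (Algorithm 1 below). Their main result [18, Theorem 4.1] states that the iterates converge to a saddle point if $1<\psi\le\phi$ and $\beta\tau<\psi$. Larger parameter ranges for related methods were obtained by Chang and Yang [4], by Soe and Vetrivel [16], and by Soe, Tam and Vetrivel [15].

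The proofs in [3, 15, 16, 18] follow a pattern that goes back to [12]. Optimality inequalities from two successive iterations are added, and the inner products are expanded into squared distances. A second identity converts distances from $X_k$ into distances from the averaged point $Z_k$. Young's inequality then absorbs a cross term, and the signs of the remaining coefficients are checked. For IADMM, this produces an estimate with eleven squared norms [18, Lemma 4.1].

This paper replaces that calculation by one observation: if the iterates are grouped as $(X_{k+1},W_k,Y_k,Z_{k+2})$, then IADMM is a Bregman proximal point iteration. The descent inequality reduces to the sign of a single inner product, and the conditions on the parameters are read off from the kernel. We obtain convergence for $1<\psi<2$, $\beta\tau\le\psi$ and every positive semidefinite proximal weight. This contains the theorem of [18].

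The tools are classical. The three-point identity is due to Chen and Teboulle [6], and the Bregman proximal point method for monotone operators to Eckstein [8]. Nonsmooth kernels appear in Kiwiel [11], and Osher et al. [13] used a nonsmooth regularizer as the kernel. The closest idea is that of He and Yuan [9], who recognized the algorithm of Chambolle and Pock [2] as a proximal point method in a suitable metric; see [10] for Bregman versions. Our kernel contains their quadratic form. Tam and Uteda [17] use Bregman distances for a different purpose, namely to define non-Euclidean golden ratio algorithms. To our knowledge, the Bregman proximal point form of the Euclidean convex combination method has not been noted before. No convergence result from these works is used below.

## 2. Preliminaries

This section fixes the notation and records two elementary facts.

**Notation.** We write $\langle A,B\rangle=tr(A^{\mathrm T}B)$, with associated norm $\|\cdot\|_F$. Inner products of tuples of matrices are summed over the components. The subdifferential of the nuclear norm at $X$ is $\partial\|X\|_*$. It is monotone and has a closed graph. For a self-adjoint positive semidefinite linear map $T$ on $R^{m\times n}$, such as left multiplication by a symmetric positive semidefinite matrix, we put $\|W\|_T^2=\langle W,TW\rangle$. Finally,

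$$\mathbb S=\{Y\in R^{m\times n}:Y_{ij}=0\ \text{for all }(i,j)\notin\Omega\}$$

is the orthogonal complement of $\mathbb U-\mathbb U$.

**Definition 2.1.** The Lagrange function of (1) is $L(X,W,Y)=\|X\|_*+\langle Y,X-W\rangle$, defined on $R^{m\times n}\times\mathbb U\times R^{m\times n}$. A point $(\bar X,\bar W,\bar Y)$ of this set is a *saddle point* if

$$L(\bar X,\bar W,Y)\le L(\bar X,\bar W,\bar Y)\le L(X,W,\bar Y)$$

for all $(X,W,Y)$ in the same set.

The restriction $W\in\mathbb U$ comes from (1). It is not written in [18, Definition 2.1] but must be understood there, since otherwise the only saddle point would be $(0,0,0)$.

**Definition 2.2.** We call $(\bar X,\bar Y)$ a *KKT pair* if

$$\bar X\in\mathbb U,\qquad \bar Y\in\mathbb S,\qquad -\bar Y\in\partial\|\bar X\|_*.$$

**Lemma 2.1.** A KKT pair exists. For every KKT pair, $(\bar X,\bar X,\bar Y)$ is a saddle point of $L$.

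*Proof.* The nuclear norm attains its minimum on the nonempty closed set $\mathbb U$. At a minimizer of a finite convex function over a convex set, the negative of some subgradient is normal to the set [14, Theorem 27.4]. This gives a KKT pair. For any KKT pair, any $X,Y$ and any $W\in\mathbb U$,

$$L(X,W,\bar Y)=\|X\|_*+\langle\bar Y,X-\bar X\rangle\ge\|\bar X\|_*=L(\bar X,\bar X,Y).\qquad\square$$

**Lemma 2.2** (three-point identity [6]). Given a real function $h$ and sequences $\{v_k\}$, $\{p_k\}$ in a Euclidean space, let

$$D_k(v)=h(v)-h(v_k)-\langle p_k,v-v_k\rangle. \tag{2}$$

Then

$$D_{k-1}(v)-D_k(v)=D_{k-1}(v_k)+\langle p_{k-1}-p_k,\ v_k-v\rangle. \tag{3}$$

*Proof.* Both sides are affine in $v$ with gradient $p_k-p_{k-1}$, and they agree at $v=v_k$. $\square$

When $h$ is convex and $p_k\in\partial h(v_k)$, the number $D_k(v)$ is called a Bregman distance with kernel $h$.

## 3. Algorithm

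We recall the iteration of [18], without its stopping test, and then shift its indices.

**Algorithm 1. IADMM for matrix completion**

---

Let $T$ be self-adjoint and positive semidefinite, $\tau>0$, $\beta>0$ and $\psi>1$. Choose $X_0,W_0,Y_0\in R^{m\times n}$ and set $Z_0=X_0$. For $k=1,2,\dots$, compute

$$Z_k=\tfrac{\psi-1}{\psi}X_{k-1}+\tfrac1\psi Z_{k-1}, \tag{4a}$$

$$X_k=\arg\min_{X}\Big\{\|X\|_*+\langle Y_{k-1},X\rangle+\tfrac1{2\tau}\|X-Z_k\|_F^2\Big\}, \tag{4b}$$

$$W_k=\arg\min_{W\in\mathbb U}\Big\{-\langle Y_{k-1},W\rangle+\tfrac\beta2\|X_k-W\|_F^2+\tfrac12\|W-W_{k-1}\|_T^2\Big\}, \tag{4c}$$

$$Y_k=Y_{k-1}+\beta(X_k-W_k). \tag{4d}$$

---

Constant terms have been dropped from the two subproblems. Both are strongly convex, so the iterates are well defined.

**Remark 3.1.** Put $a=\psi/\tau$ and

$$v_k=(x_k,w_k,y_k,z_k):=(X_{k+1},W_k,Y_k,Z_{k+2}),\qquad k\ge0.$$

The following relations hold for $k\ge1$, and the first also holds for $k=0$:

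$$g_k:=a(z_k-x_k)-y_k\in\partial\|x_k\|_*, \tag{5a}$$

$$w_k\in\mathbb U,\qquad y_k+T(w_{k-1}-w_k)\in\mathbb S, \tag{5b}$$

$$y_k-y_{k-1}=\beta(x_{k-1}-w_k), \tag{5c}$$

$$z_k-z_{k-1}=(\psi-1)(x_k-z_k). \tag{5d}$$

*Proof.* By (4a), $Z_{k+1}-X_{k+1}=\psi(z_k-x_k)$. This gives (5d) and turns the optimality condition for $X_{k+1}$ into (5a). Relation (5c) is (4d), and substituting (4d) into the optimality condition for $W_k$ gives (5b). $\square$

## 4. Convergence analysis

We first define the kernel, then prove a descent lemma, and finally deduce the theorem. Throughout this section, $1<\psi<2$ and $\beta\tau\le\psi$. Hence

$$c:=\frac{a(2-\psi)}{\psi-1}>0\qquad\text{and}\qquad a\ge\beta.$$

For $v=(x,w,y,z)$, define the nonnegative quadratic form $Q$ and the kernel $h$ by

$$Q(v)=\tfrac{a-\beta}2\|x\|_F^2+\tfrac12\|w\|_T^2+\tfrac\beta2\|x+y/\beta\|_F^2+\tfrac c2\|z\|_F^2,\qquad h(v)=\|x\|_*+Q(v). \tag{6}$$

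Since $\nabla Q(v)=(ax+y,\ Tw,\ x+y/\beta,\ cz)$, relation (5a) shows that

$$p_k:=(g_k,0,0,0)+\nabla Q(v_k)=(az_k,\ Tw_k,\ x_k+y_k/\beta,\ cz_k)$$

belongs to $\partial h(v_k)$. Define $D_k$ by (2). The nuclear norm makes a nonnegative contribution to $D_k(v)$, and $Q$ contributes exactly $Q(v-v_k)$. Therefore

$$D_k(v)\ge Q(v-v_k)\ge0. \tag{7}$$

**Lemma 4.1.** Let $(\bar X,\bar Y)$ be a KKT pair and $\bar v=(\bar X,\bar X,\bar Y,\bar X)$. Then, for all $k\ge1$,

$$D_k(\bar v)+Q(v_k-v_{k-1})\le D_{k-1}(\bar v). \tag{8}$$

*Proof.* By (3) and (7), it suffices to show that $\langle p_{k-1}-p_k,v_k-\bar v\rangle\ge0$. From (5c) and (5d),

$$p_{k-1}-p_k=\big(a(\psi-1)(z_k-x_k),\ \ T(w_{k-1}-w_k),\ \ w_k-x_k,\ \ a(2-\psi)(z_k-x_k)\big). \tag{9}$$

The first and last components add up to $a(z_k-x_k)=g_k+y_k$. Writing $z_k-\bar X=(z_k-x_k)+(x_k-\bar X)$, we obtain

$$\begin{aligned}
\langle p_{k-1}-p_k,v_k-\bar v\rangle
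={}&a(2-\psi)\|z_k-x_k\|_F^2+\langle g_k+y_k,\ x_k-\bar X\rangle\\
&+\langle T(w_{k-1}-w_k),\ w_k-\bar X\rangle+\langle w_k-x_k,\ y_k-\bar Y\rangle\\
\ge{}&\big\langle y_k-\bar Y,\ (x_k-\bar X)-(w_k-\bar X)+(w_k-x_k)\big\rangle=0.
\end{aligned}$$

The inequality uses $\psi<2$ and two facts. First, $\langle g_k+\bar Y,x_k-\bar X\rangle\ge0$ by monotonicity of the subdifferential. Second, by (5b), the matrix $y_k-\bar Y+T(w_{k-1}-w_k)$ lies in $\mathbb S$, so it is orthogonal to $w_k-\bar X$. $\square$

The theorem now follows by the usual cluster point argument.

**Theorem 4.1.** Let $T$ be self-adjoint and positive semidefinite, let $1<\psi<2$, and let $\beta,\tau>0$ satisfy $\beta\tau\le\psi$. Then, from any starting point, the iterates $(X_k,W_k,Y_k)$ of Algorithm 1 converge to a saddle point of $L$. In particular, this holds if $1<\psi\le\phi$ and $\beta\tau<\psi$.

*Proof.* Put $s_k=x_k+y_k/\beta$. By (5c) and (5d), the iterates are recovered from the pairs $(s_k,z_k)$ through

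$$x_k=z_k+\frac{z_k-z_{k-1}}{\psi-1},\qquad w_k=x_k-(s_k-s_{k-1}),\qquad y_k=\beta(s_k-x_k). \tag{10}$$

Apply Lemma 4.1 to a KKT pair, which exists by Lemma 2.1. By (7) and (8), $Q(\bar v-v_k)\le D_0(\bar v)$ and $\sum_{k\ge1}Q(v_k-v_{k-1})\le D_0(\bar v)$. The last two terms of $Q$ then show that $(s_k,z_k)$ is bounded and that its increments tend to zero. By (10), the sequence $\{v_k\}$ is bounded and

$$v_k-v_{k-1}\to0,\qquad x_k-z_k\to0,\qquad w_k-x_k\to0.$$

Hence a subsequence $\{v_{k_j}\}$ converges to a point of the form $v^*=(X^*,X^*,Y^*,X^*)$. Passing to the limit along it in (5a) and (5b) shows that $(X^*,Y^*)$ is a KKT pair.

By Lemma 4.1, $D_k(v^*)$ is therefore nonincreasing. Since $h$ is continuous and $\{p_k\}$ is bounded, (2) gives $D_{k_j}(v^*)\to0$. Thus $D_k(v^*)\to0$. Now (6) and (7) give $(s_k,z_k)\to(X^*+Y^*/\beta,\ X^*)$, and (10) gives $v_k\to v^*$. Consequently $(X_k,W_k,Y_k)\to(X^*,X^*,Y^*)$, which is a saddle point by Lemma 2.1. $\square$

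**Remark 4.1.** The following reading of (9) explains the choice of $h$, although the proof does not depend on it. Let $\kappa=a(2-\psi)$. For $w\in\mathbb U$, let

$$A(v)=\big(\partial\|x\|_*+y+\kappa(x-z),\ \ \mathbb S-y,\ \ w-x,\ \ \kappa(z-x)\big).$$

This is the monotone operator of the convex-concave function $L(x,w,y)+\frac\kappa2\|x-z\|_F^2$. By (5a), (5b) and (9),

$$p_k\in\partial h(v_k),\qquad p_{k-1}-p_k\in A(v_k).$$

These inclusions are the Bregman proximal point iteration for $A$ with unit stepsize. Here the kernel is convex, but it is not differentiable and need not be strictly convex.

**Remark 4.2.** The experiments in [18] take $T=0$ and $\beta\tau=\psi$, whereas the proof there invokes positive definiteness of $T$ and the strict inequality $\beta\tau<\psi$. Theorem 4.1 covers those experiments directly. For $T=0$, Algorithm 1 is an instance of the method of [3], for which [4] gives the range

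$$1<\psi<1+\sqrt3,\qquad \beta\tau<\frac{\psi(2+2\psi-\psi^2)}{1+\psi}.$$

This bound on $\beta\tau$ is larger than ours for $\psi<\phi$ and smaller for $\phi<\psi<2$. Thus neither range contains the other, and ours is not optimal.

## 5. Conclusion

For $1<\psi<2$, $\beta\tau\le\psi$ and positive semidefinite $T$, IADMM is a Bregman proximal point iteration with the convex kernel (6). Its convergence follows from the three-point identity, monotonicity and a cluster point argument. The two upper bounds on the parameters are sign conditions on two coefficients of the kernel, and the golden ratio does not enter. This recovers the theorem of [18] and widens its range of $\psi$, a question raised at the end of that paper.

## References

[1] Candès E J, Recht B, Exact matrix completion via convex optimization, *Foundations of Computational Mathematics*, **9**, 2009, 717-772.

[2] Chambolle A, Pock T, A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision*, **40**, 2011, 120-145.

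[3] Chang X, Yang J, A golden ratio primal-dual algorithm for structured convex optimization, *Journal of Scientific Computing*, **87**, 2021; *arXiv:1910.13260*.

[4] Chang X, Yang J, GRPDA revisited: relaxed condition and connection to Chambolle-Pock's primal-dual algorithm, *Journal of Scientific Computing*, **93**, 2022.

[5] Chen C, He B, Yuan X, Matrix completion via an alternating direction method, *IMA Journal of Numerical Analysis*, **32**, 1, 2012, 227-245.

[6] Chen G, Teboulle M, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization*, **3**, 3, 1993, 538-543.

[7] Chen H, Gu G, Yang J, A golden ratio proximal alternating direction method of multipliers for separable convex optimization, *Journal of Global Optimization*, **87**, 2023, 581-602.

[8] Eckstein J, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, *Mathematics of Operations Research*, **18**, 1, 1993, 202-226.

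[9] He B, Yuan X, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM Journal on Imaging Sciences*, **5**, 1, 2012, 119-149.

[10] Jiang X, Vandenberghe L, Bregman three-operator splitting methods, *arXiv:2203.00252*, 2022.

[11] Kiwiel K C, Proximal minimization methods with generalized Bregman functions, *SIAM Journal on Control and Optimization*, **35**, 4, 1997, 1142-1168.

[12] Malitsky Y, Golden ratio algorithms for variational inequalities, *Mathematical Programming*, **184**, 2020, 383-410.

[13] Osher S, Burger M, Goldfarb D, Xu J, Yin W, An iterative regularization method for total variation-based image restoration, *Multiscale Modeling and Simulation*, **4**, 2, 2005, 460-489.

[14] Rockafellar R T, Convex Analysis, *Princeton University Press*, 1970.

[15] Soe S, Tam M K, Vetrivel V, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, *arXiv:2610.34975*, 2026.

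[16] Soe S, Vetrivel V, The golden ratio proximal ADMM with norm independent step-sizes for separable convex optimization, *arXiv:2510.05779*, 2025.

[17] Tam M K, Uteda D J, Bregman golden ratio algorithms for variational inequalities, *arXiv:2208.05102*, 2022.

[18] Yan X, Zhang N, Li H, An improved alternating direction method of multipliers for matrix completion, *Foundations of Computing and Decision Sciences*, **49**, 1, 2024, 49-62.
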